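# Worth a Logarithm: The Approximation Limits of Mixtures of Softmaxes

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax output layer of width $d$ produces only a $d$-dimensional family of distributions over $V$ words. A standard remedy is to mix $K$ softmaxes. We determine the worst-case approximation error that remains when the embeddings are chosen optimally. For $K\ge2$, $d\ge8$ and $K(d+1)\le V/2$, the Kullback–Leibler error is $-\log(1-e^{-z})$ with $z=\Theta(Kd\log(V/d)/V)$. When the error is large, mixing therefore saves $\log\log(V/d)+O(1)$ nats over a single softmax with as many parameters per context. For fixed $K$ and $d$ we also identify the constant term, up to the contribution of one component. Finally, a mixture of fixed width can reach vanishing error with $o(V)$ components if and only if its width is at least four.

## 1 Introduction

Most neural language models predict a word by comparing a context vector with a table of word embeddings. The table has far fewer columns than rows, so the log-probabilities have low rank. Yang et al. (2018) called this the *softmax bottleneck* and proposed the *mixture of softmaxes*, whose log-probabilities can have high rank. Rank, however, does not tell us how much cross-entropy a model must lose.

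For one softmax, the best possible worst-case loss is known to within $\log2$ (Rauh, 2013). Montúfar et al. (2013) raised the question of whether models with hidden variables do better with the same number of parameters, and noted that lower bounds were available only for exponential families. We answer this question for mixtures of softmaxes, with matching upper and lower bounds.

Consider, for example, a context that is followed by any one of $s$ equally likely words. If $s$ is a small fraction of $Kd$, a mixture with suitable embeddings can fit every such list. We show that once $s$ is a large multiple of $Kd\log(V/d)$, the best mixture predicts a random list only a constant number of nats better than the uniform distribution on the whole vocabulary. We also construct embeddings that attain this limit for all target distributions at once.

The lower bounds come from the geometry of halfspaces in the embedding space. The main upper bound treats each component as a route through a switching network.

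## 2 Background

Each word $v\in\{1,\dots,V\}$ has an embedding $x_v\in\mathbb R^d$. A context vector $h\in\mathbb R^d$ gives the distribution

$$\sigma_h(v)=\frac{e^{h\cdot x_v}}{\sum_w e^{h\cdot x_w}}.$$

A mixture of $K$ softmaxes has the form $q=\sum_{k=1}^K\pi_k\sigma_{h_k}$, with positive weights that sum to one. The context determines the $h_k$ and $\pi_k$, which amount to $K(d+1)-1$ parameters. All contexts share the embeddings.

We call a function $u(v)=e^{h\cdot x_v+g}$, with $g\in\mathbb R$, a *term*. A mixture is exactly a sum of $K$ terms with total mass one.

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Problem Definition

We measure the error on a target distribution $p$ in two ways:

$$\mathrm{KL}(p\|q)=\sum_vp_v\log\frac{p_v}{q_v},\qquad D_\infty(p\|q)=\log\max_v\frac{p_v}{q_v}.$$

The first is the excess cross-entropy. The second records the largest factor by which any word is underestimated. The approximation limit of the architecture is

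$$R(V,K,d)=\inf_{x_1,\dots,x_V}\ \sup_p\ \inf_q\ \mathrm{KL}(p\|q),$$

and $R_\infty$ is defined in the same way with $D_\infty$. We have $R\le R_\infty$, and neither increases with $K$ or $d$.

For one softmax, Rauh (2013) proved

$$\log\frac V{d+1}\le R(V,1,d)\le\log\Big\lceil\frac V{d+1}\Big\rceil,\tag{1}$$

and also that $R(V,1,d)\ge\log2$ whenever $d<V-1$.

### 3.1 Embedding Space Analysis

A *halfspace set* is the set of words whose embeddings lie in some halfspace. Every superlevel set of $\sigma_h$ is a halfspace set, and

$$\sigma_h(v)\le\frac1{\#\{w:h\cdot x_w\ge h\cdot x_v\}}.\tag{2}$$

Demeter et al. (2020) used this comparison across a hyperplane to bound the probability of words inside the convex hull of the embeddings.

Placing the embeddings in convex position removes the obstruction for single words. It returns for sets of words. We will show that every embedding has a set of $O(Kd\log K)$ words with the following property: if a mixture gives each of them probability at least $\tau$, then it gives half of the vocabulary at least $\tau/2$ each.

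### 3.2 Theoretical Analysis

Let $\varphi(z)=-\log(1-e^{-z})$. This decreasing function behaves like $\log(1/z)$ for small $z$ and like $e^{-z}$ for large $z$. All proofs are in Appendix A.

**Theorem 1.** *Let $K\ge2$, $d\ge8$ and $K(d+1)\le V/2$. Put*

$$z=\frac{Kd\log(V/d)}V,\qquad z_\infty=\frac{Kd\log K}V.$$

*Then*

$$\varphi(Cz)\le R\le\varphi(cz),\qquad\varphi(Cz_\infty)\le R_\infty\le\varphi(cz_\infty).$$

*The lower bounds hold for every $d\ge1$. The upper bound on $R_\infty$ holds without the restriction on $V$.*

**Theorem 2.** *Fix $K\ge2$ and $d\ge2$. As $V\to\infty$,*

$$\log\frac V{eK\lfloor d/2\rfloor\log V}-o(1)\ \le\ R\ \le\ \log\frac V{e(K-1)\lfloor d/2\rfloor\log V}+o(1).$$

**Theorem 3.** *In (a) and (b), let $K\ge2$ and $K(d+1)\le V/2$.*

*(a) For $d=1$, both $R$ and $R_\infty$ equal $\log V+O(1)$.*

*(b) For $d\in\{2,3\}$,*

$$R=\log\frac V{K\log(V/K)}+O(1),\qquad R_\infty=\log\frac VK+O(1).$$

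*(c) For $d\ge4$, $V\ge16$ and $0<\varepsilon\le1/2$, we have $R_\infty\le\varepsilon$ whenever*

$$K\ge CV\,\frac{\log\log V+\log(1/\varepsilon)}{\log V}.$$

### 3.3 A Routing Illustration

The gain at width four can be seen in a butterfly network. The network and its embedding are a version of the rectangle constructions of Pach and Tardos (2013), Kupavskii et al. (2016) and Csikós et al. (2019).

Fix $t\ge1$ and let $\Sigma=\{0,1,2,3\}$. There are levels $0,\dots,t$, each with node set $\Sigma^t$. A *route* is a pair $(a,b)\in\Sigma^t\times\Sigma^t$. At level $i$ it visits the node $(b_1,\dots,b_i,a_{i+1},\dots,a_t)$.

At *stage* $i$, between levels $i-1$ and $i$, the route passes through the *switch* $(i,b_{<i},a_{>i})$. It enters by port $a_i$ and leaves by port $b_i$. Each switch holds one word, so there are

$$n=t\,4^{t-1}$$

words. The route *collects* the word if $a_i=b_i=0$. The words collected by one route form a *route set*. Every singleton is a route set: for a word at stage $i$, take $a_j=1$ for $j<i$ and $b_j=1$ for $j>i$.

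Every set $A$ of words is a disjoint union of at most $4^t$ route sets. To see this, start one route at every node of level 0. A switch whose word is in $A$ sends port $j$ to port $j$, and any other switch sends $j$ to $j+1\bmod4$. Each node is then visited once. Each word of $A$ is collected once, and no other word is collected.

Route sets can be selected in width four. Read $b$ as a base-4 integer $Y$ with $b_1$ most significant, and $a$ as an integer $X$ with $a_t$ most significant. A given word is collected exactly when $(X,Y)$ lies in an integer rectangle $[X^-,X^+]\times[Y^-,Y^+]$. For a large number $M$, assign to the word and the route the vectors

$$x=(M^{X^-},M^{-X^+},M^{Y^-},M^{-Y^+}),\qquad h=-M^{-1/2}(M^{-X},M^X,M^{-Y},M^Y).\tag{3}$$

Then $h\cdot x\in[-4M^{-1/2},0]$ if the word is collected, and $h\cdot x\le-M^{1/2}$ otherwise. As $M\to\infty$, the term $e^{h\cdot x}$ tends to the indicator of the route set.

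Thus $O(n/\log n)$ components approximate the uniform distribution on any subset. A general target has probabilities on many scales, and paying for each scale separately loses a factor $\log\log n$. Appendix A.4 removes this loss with a second, permuted copy of the network.

## 4 Analysis

**The value of mixing.** By (1), a single softmax with $K(d+1)-1$ parameters per context has error $\log(V/Kd)+O(1)$. When $z\le1$, Theorem 1 shows that the mixture improves on this by $\log\log(V/d)+O(1)$. In this regime the mixture is as accurate as one softmax of width $\Theta(Kd\log(V/d))$.

**Small errors.** For fixed $d\ge8$ and $1/V\le\varepsilon\le1/2$, Theorem 1 shows that the number of components needed for error $\varepsilon$ is

$$\Theta\!\left(\frac{V\log(1/\varepsilon)}{\log V}\right)$$

under either measure. A single softmax needs $V-1$ parameters to get below $\log2$.

**Width.** By Theorem 3, with $o(V)$ components the error tends to infinity when $d\le3$, whereas it can tend to zero when $d=4$.

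**Biases.** A word-specific bias is an extra embedding coordinate whose coefficient is fixed at one. The errors with biases lie between those for widths $d$ and $d+1$, so Theorem 1 holds with biases when $K(d+2)\le V/2$.

**Remaining gaps.** For widths four to seven, our bounds on the number of components for fixed $\varepsilon$ differ by a factor $\log\log V$. The two sides of Theorem 2 differ by $\log(K/(K-1))$. The routing construction has large constants and extreme embedding norms, and we make no claim that training finds it. Natural language may also be much easier than the worst case.

## 5 Related Work

Yang et al. (2018) analyzed mixtures of softmaxes through rank. Ganea et al. (2019) studied pointwise nonlinearities as an alternative, and Chang and McCallum (2022) studied multimodal distributions that one softmax cannot represent. Godey and Artzi (2026) observed that low rank need not restrict the most probable word. Our elementary upper bound uses the neighborliness of the moment curve (Gale, 1963), which Grivas et al. (2024) applied to sparse multi-label prediction.

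The closest quantitative results are the bounds (1) of Rauh (2013) and the upper bounds for hidden-variable models in Montúfar et al. (2013). Montúfar (2013) studied exact representation by mixtures of exponential families.

Csikós et al. (2019) proved that unions of $K$ halfspaces have VC dimension $\Omega(Kd\log K)$ for $d\ge4$. That result concerns which sets can be selected. To approximate probabilities at the optimal rate we also need sparse sets to be cheaper than dense ones, which is the content of Lemmas 4 and 5. Their proof follows the container philosophy of Kleitman and Winston (1982). The sum over sequences in our lower bound is the device of Shtarkov (1987).

## 6 Conclusion

We gave matching upper and lower bounds on the worst-case error of mixtures of softmaxes of width at least eight, and of width at most three. In the large-error regime, mixing is worth a logarithmic factor in the number of parameters. From width four onward it permits vanishing error with $o(V)$ parameters per context. The exact rate for widths four to seven remains open.

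## References

- H.-S. Chang and A. McCallum. 2022. Softmax bottleneck makes language models unable to represent multi-mode word distributions. *ACL*.
- M. Csikós, N. Mustafa and A. Kupavskii. 2019. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.
- D. Demeter, G. Kimmel and D. Downey. 2020. Stolen probability: A structural weakness of neural language models. *ACL*.
- D. Gale. 1963. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7.
- O.-E. Ganea, S. Gelly, G. Bécigneul and A. Severyn. 2019. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. *ICML*.
- N. Godey and Y. Artzi. 2026. Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145.
- A. Grivas, A. Vergari and A. Lopez. 2024. Taming the sigmoid bottleneck: Provably argmaxable sparse multi-label classification. *AAAI*.
- D. Haussler and E. Welzl. 1987. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2.
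- D. Kleitman and K. Winston. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.
- A. Kupavskii, N. Mustafa and J. Pach. 2016. New lower bounds for ε-nets. *SoCG*.
- J. Matoušek. 1992. Reporting points in halfspaces. *Comput. Geom.* 2.
- G. Montúfar. 2013. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika* 49.
- G. Montúfar, J. Rauh and N. Ay. 2013. Maximal information divergence from statistical models defined by neural networks. arXiv:1303.0268.
- J. Pach and G. Tardos. 2013. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26.
- J. Rauh. 2013. Optimally approximating exponential families. *Kybernetika* 49.
- Y. Shtarkov. 1987. Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
- V. Vapnik and A. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
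- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen. 2018. Breaking the softmax bottleneck: A high-rank RNN language model. *ICLR*.

## A Proof of Theorems

### A.1 Tools

We use three published results.

**(F1) Uniform convergence** (Vapnik and Chervonenkis, 1971). For a class of bounded VC dimension, all empirical frequencies in $s$ independent draws are within $s^{-1/3}$ of the true probabilities, with probability tending to one as $s\to\infty$. The convergence is uniform in the distribution.

**(F2) Nets** (Haussler and Welzl, 1987). For a class of subsets of the vocabulary with VC dimension at most $D\ge1$, some nonempty set of at most $CD$ words meets every member of size at least $V/2$.

**(F3) Shallow cuttings** (Matoušek, 1992). For $1\le k\le2V$, there are at most $C_d(V/k)^{\lfloor d/2\rfloor}$ sets of at most $2k$ words such that every halfspace set of at most $k$ words lies in one of them.

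The usual form of (F3) concerns $V$ hyperplanes. It covers the points lying above at most $k$ of them by $O_d((V/k)^{\lfloor d/2\rfloor})$ simplices, each crossed by at most $k$ hyperplanes. Our form follows by duality, applied to upper and lower halfspaces: for each simplex containing such a point, take the hyperplanes that cross it or pass below it. General position is not needed, because halfspace sets survive small perturbations of the embeddings.

We also use the elementary bounds

$$\max\{\log(1/z),\,e^{-z}\}\le\varphi(z)\le\log(1+1/z),\qquad\varphi(z)\le2e^{-z}\ \text{ for }z\ge1.\tag{4}$$

### A.2 The lower bounds in Theorem 1

Fix any embeddings and put $r=d+1$.

**Lemma 1.** *For $0<\varepsilon\le1$, there is a set of at most $e^{B(\varepsilon)}$ vectors, where*

$$B(\varepsilon)=Kr\log\frac{2e^2V^2}{\varepsilon r^2},$$

*such that every mixture is within $\varepsilon/V$ of one of them in every coordinate.*

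*Proof.* The logarithms of all terms lie in a fixed $r$-dimensional subspace $E\subseteq\mathbb R^V$. Put $\gamma=\varepsilon/(KV)$. Given a term $u$, let $m_v=\lceil u(v)/\gamma\rceil$ and consider

$$\{\theta\in E:\ (m_v-1)\gamma\le e^{\theta_v}\le m_v\gamma\ \text{ for all }v\}.$$

This is a nonempty polyhedron. Every coordinate is bounded above on it, so it contains no line and has a vertex $\theta^*$. The vertex is determined by $r$ equations $e^{\theta^*_v}=j_v\gamma$, for distinct words $v$ and integers $1\le j_v\le m_v$. Moreover $|e^{\theta^*_v}-u(v)|\le\gamma$ for all $v$.

Replace each of the $K$ terms of a mixture in this way. Each coordinate changes by at most $\varepsilon/V$ in total. There are at most $\binom Vr^K\le(eV/r)^{Kr}$ choices of words. The $Kr$ positive integers sum to at most $1/\gamma+KV\le2KV/\varepsilon$, which leaves at most $(2eV/(\varepsilon r))^{Kr}$ choices for them. ∎

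**Large KL error.** Take $\varepsilon=1$. If $q^*$ approximates $q$ as in Lemma 1, then $q\le q^*+1/V$, and the right side has mass at most 3. So there is a family $\mathcal Q$ of at most $e^{B(1)}$ distributions such that every mixture satisfies $q\le3q'$ for some $q'\in\mathcal Q$.

Draw $s=\lceil B(1)\rceil$ independent uniform words $v_1,\dots,v_s$, and let $p$ be their empirical distribution. For each $q'\in\mathcal Q$ we have $\mathbb E\prod_iVq'(v_i)=1$. Jensen's inequality gives

$$\mathbb E\max_{q'\in\mathcal Q}\sum_i\log\big(Vq'(v_i)\big)\le\log|\mathcal Q|\le s.$$

The entropy of $p$ is at most $\log s$, so $\mathbb E\inf_q\mathrm{KL}(p\|q)\ge\log(V/s)-1-\log3$. Since $s\le CVz$,

$$R\ge\log\frac1{Cz}.\tag{5}$$

**Small KL error.** Suppose the worst-case error of the embeddings is below $\varepsilon^2/2$, where $\varepsilon\le1$. By Pinsker's inequality and Lemma 1, the probability simplex is covered by at most $e^{B(\varepsilon)}$ balls of $\ell_1$-radius $2\varepsilon$.

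Project onto the first $V-1$ coordinates. The simplex has volume $1/(V-1)!$ and each ball has volume $(4\varepsilon)^{V-1}/(V-1)!$. Hence

$$(V-1-Kr)\log(1/\varepsilon)\le V\log4+B(1).$$

Since $V-1-Kr\ge V/4$, we obtain

$$R\ge e^{-C(1+z)}.\tag{6}$$

Use (5) when $z$ is below a small constant and (6) otherwise. By (4), $R\ge\varphi(Cz)$.

**The error $R_\infty$.** For arbitrary terms $u_1,\dots,u_K$, define

$$F=\Big\{v:\ \sum_k\big\lfloor2K\min\{u_k(v),1\}\big\rfloor\ge K\Big\}.$$

Then $\{v:\sum_ku_k(v)\ge1\}\subseteq F\subseteq\{v:\sum_ku_k(v)\ge1/2\}$.

On $m\ge r$ given words, the rounded values of one term are determined by $2Km$ affine inequalities in $(h,g)\in\mathbb R^r$. They therefore take at most $(2eKm/r)^r$ patterns. If the sets $F$ shatter $m=\lambda Kr$ words, it follows that $2^\lambda\le2e\lambda K^2$. So their VC dimension is $O(Kr\log K)$.

Apply (F2) to the complements. This gives a set $S$ of $O(Kr\log K)$ words such that every $F\supseteq S$ has more than $V/2$ words.

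For a mixture $q$, put $\tau=\min_{v\in S}q_v$ and divide its terms by $\tau$. The resulting $F$ contains $S$, and $q\ge\tau/2$ on $F$. Thus $\tau\le4/V$. Taking $p$ uniform on $S$ gives

$$R_\infty\ge\log\frac1{Cz_\infty}.$$

This suffices when $z_\infty$ is below a small constant. Otherwise we use

$$z=z_\infty+z_1,\qquad z_1=\frac{Kd}V\log\frac V{Kd}\le\frac1e.\tag{7}$$

Then $z\le Cz_\infty$, and the claim follows from $R_\infty\ge R\ge\varphi(Cz)$. ∎

### A.3 Elementary upper bounds

**Lemma 2.** *Let $d\ge2$. Then $R_\infty(V,K,d)=0$ for $V\le K$. If $K\ge2$, $m=(K-1)\lfloor d/2\rfloor$ and $L=\log(V/m)>0$, then $R\le w$, where $w>0$ solves $w+\log w=L-1$. We have $w\le L-\log L$, and $w=L-\log L-1+o(1)$ as $L\to\infty$.*

*Proof.* Take $x_v=(v,v^2,\dots,v^d)$, so that the logarithms of terms are the polynomials of degree at most $d$. For a set $A$ with $|A|\le\lfloor d/2\rfloor$, consider

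$$f(v)-\lambda\prod_{a\in A}(v-a)^2,$$

where $f$ interpolates any prescribed values on $A$. Letting $\lambda\to\infty$ shows that every nonnegative vector supported on $A$ is a limit of terms. This proves the first claim.

For the second, let the $m$ most probable words of $p$ have total mass $\mu$. Reproduce $p$ on them with $K-1$ terms, and let the last term be the constant $(1-\mu)/V$. If $\mu=1$, the error is zero. Otherwise put $y=\mu/(1-\mu)$. Every other word has $p_v\le\mu/m$, so

$$\mathrm{KL}(p\|q)\le(1-\mu)\log\frac{V\mu}{m(1-\mu)}=\frac{L+\log y}{1+y}\le w.$$

The last step uses $\log y\le wy-1-\log w$.

If $w\ge L/2$, then $w=L-1-\log w\le L-\log L$. If $w<L/2$, the same bound follows from $\log L\le L/2$. The expansion follows from $w/L\to1$. ∎

**Lemma 3.** *For positive integers $V$, $N$ and $D$,*

$$R_\infty(V,K,d)\le R_\infty(N,K,d)+\log\lceil V/N\rceil,$$

$$R_\infty(DN,K,9D-1)\le R_\infty(N,K,8).$$

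*Proof.* For the first inequality, assign each of $N$ embeddings to at most $\lceil V/N\rceil$ words. Push $p$ forward to the $N$ embeddings and approximate it there. On the $V$ words, the same terms have total mass at most $\lceil V/N\rceil$, so normalizing loses at most this factor.

For the second, split the words into $D$ groups of size $N$. Give each group eight coordinates of its own, and give every group except the first an indicator coordinate. A term can then be chosen independently on each group. Approximate the conditional distribution on each group and scale by the mass of the group, taking a limit for groups of mass zero. ∎

### A.4 Sparse sets in the network

Consider the network of Section 3.3, with $n=t4^{t-1}$ words. Call a set $A$ *$s$-poor* if every route set contained in $A$ has at most $s$ words.

**Lemma 4.** *Let $u\ge2$ and $s\ge1$ be integers with $us\le t$. There is a family of at most $2^{16n/2^u}$ sets, each with at most $5usn/t$ words, such that every $s$-poor set lies in one of them.*

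*Proof.* Let $A$ be $s$-poor. Call a partial route from level 0 *admissible* if it collects only words of $A$. It can be completed without collecting more, by always leaving through port 1. It therefore collects at most $s$ words. Every node is reached by a partial route that collects nothing, namely one that always enters through port 1.

*Heights.* Fix $\rho\in\{1,\dots,u\}$. Call stage $i$ *active* if $i\equiv\rho\pmod u$ and $i+u-1\le t$. There are at most $t/u$ active stages.

For active $i$, call two nodes at level $i$ equivalent if they agree outside positions $i+1,\dots,i+u-1$ and have the same parities in those positions. Each class has $2^{u-1}$ nodes. Let $H_i(y)$ be the largest number of words collected by an admissible partial route that ends in the class of $y$.

Let $T_i(y)$ be the node at level $i+u-1$ obtained by adding $1\bmod4$ in each of those positions. The map $T_i$ is a bijection. Any node equivalent to $y$ reaches $T_i(y)$ without collecting a word, since the entry and exit ports have different parities at each stage on the way.

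Define $G_i$ on level $i-1$ by $G_i=0$ for the first active stage and $G_{i+u}(T_i(y))=H_i(y)$ for the later ones. Every node $y$ at level $i-1$ is then the end of an admissible partial route that collects $G_i(y)$ words.

*A set containing $A$.* Take a switch at an active stage $i$, with input nodes $y_0,\dots,y_3$ and output nodes $y'_0,\dots,y'_3$. We have

$$H_i(y'_b)\ge G_i(y_a)\quad\text{for }(a,b)\ne(0,0).$$

If its word is in $A$, we also have $H_i(y'_0)\ge G_i(y_0)+1$. Put

$$\Delta=\sum_bH_i(y'_b)-\sum_aG_i(y_a).$$

Pairing input $a$ with output $a+1\bmod4$ shows that $\Delta\ge0$. If the word is in $A$, pairing $a$ with $a$ shows that $\Delta\ge1$.

The sum of $\Delta$ over all switches at active stages telescopes to the sum of $H_i$ at the last active stage. This is at most $s4^t$.

Now take all words with $\Delta\ge1$, over the $u$ values of $\rho$, and add all words in the last $u-1$ stages. This set contains $A$ and is determined by the functions $H_i$. Its size is at most $us4^t+u4^{t-1}\le5usn/t$.

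*Counting.* Fix $\rho$ and consider consecutive active stages $i$ and $i+u$. Applying $T_i$ and then adding $1\bmod4$ in position $i+u$ gives a bijection $y\mapsto y'$ with $H_{i+u}(y')\ge H_i(y)$. It induces a regular bipartite multigraph on the equivalence classes, which has a perfect matching. Choose these matchings independently of $A$.

The matchings split the classes into $4^t/2^{u-1}$ chains of length at most $t/u$. Along each chain the heights are nondecreasing and lie in $\{0,\dots,s\}$. This allows at most $2^{t/u+s}\le2^{2t/u}$ sequences. Over all chains and all $\rho$, the number of possibilities is at most

$$2^{2t\cdot4^t/2^{u-1}}=2^{16n/2^u}.\qquad∎$$

For a permutation $\psi$ of the words, call a set a *block* if it or its image under $\psi$ is a route set. Give word $v$ the embedding $(x_v,x_{\psi(v)})\in\mathbb R^8$, with $x$ as in (3). The indicator of every block is then a limit of terms as $M\to\infty$.

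**Lemma 5.** *There is a permutation $\psi$ for which every set $A$ is a disjoint union of at most $C(|A|/n)^{1/3}4^t$ blocks.*

*Proof.* For $j\ge1$ put

$$\delta=2^{-j},\qquad u=j+5,\qquad s_j=\Big\lfloor\frac{\sqrt\delta\,t}{50u}\Big\rfloor.$$

If $s_j\ge1$, Lemma 4 gives at most $2^{\delta n/2}$ sets of size at most $\sqrt\delta\,n/10$. Let $U,U'$ be two of them, let $m=\lceil\delta n\rceil$, and let $\psi$ be uniformly random. Then

$$\Pr\big(|U\cap\psi^{-1}(U')|\ge m\big)\le\binom{|U|}m\Big(\frac{|U'|}n\Big)^m\le\Big(\frac e{100}\Big)^{\delta n}.$$

The union bound over all pairs gives at most $16^{-\delta n}$.

When $s_j\ge1$ we have $\delta n\ge n/t^2\ge1$. Summing over these $j$ gives at most $\sum_{k\ge0}16^{-2^k}<1$. Fix a permutation $\psi$ for which none of these events occurs.

If $|A|\ge2^{-j}n$ and $s_j\ge1$, then $A$ and $\psi(A)$ cannot both be $s_j$-poor. So $A$ contains a block with at least

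$$s_j+1\ge\frac{2^{-j/2}t}{50(j+5)}$$

words. This also holds when $s_j=0$, because singletons are blocks.

Remove largest blocks from $A$ one at a time. While the remaining size lies between $2^{-j}n$ and $2^{1-j}n$, there are at most $100(j+5)2^{-j/2}n/t$ removals. Summing over all $j$ with $2^{-j}\le|A|/n$ proves the claim. ∎

### A.5 The upper bounds in Theorem 1

Let $p$ be a distribution on the $n$ words of the network, and let $\ell\ge0$ be an integer. Put $m_v=\lceil2^\ell np_v\rceil$. Then $\sum_vm_v\le(2^\ell+1)n$, so the distribution $q$ proportional to $m$ satisfies

$$D_\infty(p\|q)\le\log(1+2^{-\ell})\le2^{-\ell}.\tag{8}$$

Write $m=\sum_{j\ge0}2^j\mathbf 1_{A_j}$ in binary. Then

$$|A_j|\le n\min\{1,2^{\ell+1-j}\}.\tag{9}$$

By Lemma 5, $m$ is a positive combination of at most $C_0(\ell+1)4^t$ block indicators, for an absolute constant $C_0$. Only finitely many vectors $m$ occur, so the convergence as $M\to\infty$ is uniform in $p$. Therefore

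$$R_\infty(t4^{t-1},K,8)\le2^{-\ell}\quad\text{whenever }K\ge C_0(\ell+1)4^t.\tag{10}$$

For general $V$ and $d\ge8$, put $D=\lfloor(d+1)/9\rfloor\ge d/18$ and $N=\lceil V/D\rceil$. Lemma 3 gives $R_\infty(V,K,d)\le R_\infty(N,K,8)$. If $N\le K$, this is zero by Lemma 2. Otherwise put $\zeta=(K\log K)/N$, so that $\zeta\ge z_\infty/36$. We bound $R_\infty(N,K,8)$ in two cases.

*Large $\zeta$.* Take the least $t$ with $t4^{t-1}\ge N$. Then $4^t\le CN/\log N\le CN/\log K$. If $\zeta$ exceeds a suitable constant $\zeta_0$, (10) applies with some $\ell\ge c\zeta$. By Lemma 3 the error is at most $e^{-c\zeta}$.

*The case $\zeta\le\zeta_0$.* If $K\ge4C_0$, take $\ell=0$ and the largest $t$ with $C_04^t\le K$. Then $n\ge cK\log K$. Lemma 3 bounds the error by $1+\log\lceil N/n\rceil\le\log(C/\zeta)$. If $K<4C_0$, the uniform distribution gives $\log N\le\log(C/\zeta)$.

In both cases (4) yields $R_\infty\le\varphi(cz_\infty)$.

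For $R$, recall (7). If $z_\infty\ge z/2$, use $R\le R_\infty$. Otherwise $z_1\ge z/2$. In Lemma 2 we have $Kd/6\le m\le Kd$, so

$$R\le\log(6/z_1)\le\log(12/z)\le\varphi(z/12).\qquad∎$$

### A.6 Proof of Theorem 2

The upper bound is Lemma 2.

For the lower bound, fix any embeddings. Put $\nu=\lfloor d/2\rfloor$, $s=\lceil K\nu\log V\rceil$ and $k=V/s^{\nu+2}$. Draw $s$ independent uniform words. By (F3), the probability that some halfspace set of at most $k$ words contains $\nu+1$ draws is at most

$$C_d(V/k)^\nu s^{\nu+1}(2k/V)^{\nu+1}=O_d(1/s).$$

For large $V$, we can therefore fix draws for which this does not happen and for which (F1) holds for halfspace sets.

Let $f=V\sigma_h$ for any $h$. The set $\{f>y\}$ is a halfspace set of at most $V/y$ words. This has three consequences:

1. The average of $\min\{f,s^{1/6}\}$ over the draws is at most $1+s^{-1/6}$. This follows by integrating (F1) over $0\le y\le s^{1/6}$.
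2. At most $2s^{5/6}$ draws have $f>s^{1/6}$.
3. At most $\nu$ draws have $f>s^{\nu+2}$.

Write a mixture as $Vq=\sum_j\pi_jf_j$, and split $\sum_i\log(Vq(v_i))$ according to the value of $\max_jf_j(v_i)$.

- Draws with maximum at most $s^{1/6}$ contribute at most $(2K+1)s^{5/6}$, by facts 1 and 2 and $\log y\le y-1$.
- Draws with maximum in $(s^{1/6},s^{\nu+2}]$ contribute at most $2Ks^{5/6}(\nu+2)\log s$.
- At most $K\nu$ draws remain, and they contribute at most $K\nu\log V\le s$.

The total is at most $s+o(s)$, uniformly in the embeddings and in $q$. The empirical distribution $p$ has entropy at most $\log s$, so

$$\mathrm{KL}(p\|q)\ge\log(V/s)-1-o(1).\qquad∎$$

### A.7 Proof of Theorem 3

**(a)** By (2), a median word has probability at most $2/V$ under every softmax, and hence under every mixture. A point mass on it gives $R\ge\log(V/2)$. The uniform distribution gives $R_\infty\le\log V$.

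**(b)** Lemma 2 gives the upper bound on $R$. Lemmas 2 and 3 give $R_\infty\le\log\lceil V/K\rceil$.

For the lower bounds, let $1\le s\le V$ and $\delta=s/V$. Sample each word independently with probability $\delta$. For each $j\ge0$ with $2^j/\delta\le2V$, apply (F3) with $k=2^j/\delta$. Since $\lfloor d/2\rfloor=1$, this gives at most $Cs$ sets.

The number $Z$ of sampled words in one such set has mean at most $2^{j+1}$. For any $\Lambda\ge1$,

$$\mathbb E\big[Z\,\mathbf 1\{Z>\Lambda2^j\}\big]\le e^{-\Lambda2^j}\,\mathbb Ee^{2Z}\le e^{(13-\Lambda)2^j}.$$

Delete all sampled words in sets with $Z>\Lambda2^j$. For a large absolute constant $\Lambda$, the expected number deleted is at most $s/2$. So there is a set $S$ with $|S|\ge s/2$ such that every halfspace set $T$ satisfies

$$|T\cap S|\le\begin{cases}\Lambda&\text{if }|T|\le1/\delta,\\2\Lambda\delta|T|&\text{otherwise.}\end{cases}$$

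Write a softmax as $\sigma_h=\int_0^\infty\mathbf 1_{\{\sigma_h>y\}}\,dy$. Its superlevel sets of size at most $1/\delta$ are nested, so together they contain at most $\Lambda$ words of $S$. The rest of $S$ has mass at most $2\Lambda\delta$.

For each mixture $q$, we can thus remove at most $\Lambda K$ words from $S$ to obtain a set $S'$ with $q(S')\le2\Lambda s/V$. Let $p$ be uniform on $S$. Then $p(S')\ge1-2\Lambda K/s$.

With $s=4\Lambda K$ we get

$$D_\infty(p\|q)\ge\log\frac{p(S')}{q(S')}\ge\log\frac V{16\Lambda^2K}.$$

If this $s$ exceeds $V$, the claimed lower bound is trivial.

With $s=K\log(V/K)$ we may assume $2\Lambda s\le V$, since otherwise the claim is again trivial. The data processing inequality gives

$$\mathrm{KL}(p\|q)\ge p(S')\log\frac V{2\Lambda s}-\log2\ge\log\frac V{2\Lambda s}-2\Lambda-\log2.$$

**(c)** Use one copy of the network, with the least $t$ such that $n\ge V$. Then $4^t\le CV/\log V$. Take $\ell=\lceil\log_2(1/\varepsilon)\rceil$ in (8), and put $J=\ell+\lceil\log_2t\rceil$.

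By Section 3.3, each $A_j$ with $j<J$ is a disjoint union of at most $4^t$ route sets. By (9), the other sets $A_j$ have total size at most $4n/t=4^t$, and we write them as unions of singletons.

This uses at most $(J+1)4^t$ terms of width four. Letting $M\to\infty$ as in A.5 and applying Lemma 3 gives $R_\infty\le\varepsilon$. ∎
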